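\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\p}{\partial}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Rn}{\mathcal{R}}
\newcommand{\intv}{\int_{-\infty}^{V_F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\Large\bf Nonlinear Noisy Integrate \& Fire Neuron Models:\\ the upper steady state as a blow-up threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
C\'aceres, Carrillo and Perthame proved that the excitatory Nonlinear Noisy Leaky Integrate and Fire (NNLIF) equation has no global weak solution when an exponential moment of the initial density is large. We find a moment whose critical value can be determined exactly. Suppose that the connectivity $b$ exceeds the gap $V_F-V_R$ between the firing and reset potentials and that a steady state exists. Let $p_+$ be the steady state with the largest firing rate. For an explicit increasing convex weight $\psi$, every density $p^0\neq p_+$ with $\int\psi p^0\geq\int\psi p_+$ blows up. Except at the critical connectivity, the lifespan is at most logarithmic in the inverse of the excess. The noise $a_0+a_1N$ may depend on the firing rate $N$, and for such noise the same estimate shows that all solutions blow up beyond the critical connectivity. For every $b>0$ we also extend the original criterion to truncated exponentials. By a recent global existence theorem, suitable truncations give an optimal level when the noise is constant, $b<V_F-V_R$ and $b\leq V_F$.
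\end{abstract}

\noindent{\bf AMS Class. No}: 35B44, 35K60, 35Q84, 92B20

\section{Introduction}\label{sec:intro}

The NNLIF model \cite{BrHa,CCP} describes a large network of neurons through the probability density $p(v,t)$ of their membrane potential. A neuron spikes when its potential reaches $V_F$, and it restarts from $V_R<V_F$. The spikes, emitted at the rate $N(t)$, act on the drift and on the noise of the whole population. This gives
\begin{equation}\label{eq:nif}
\left\{\begin{aligned}
&\p_tp+\p_v\big[h(v,N(t))\,p\big]-a(N(t))\,\p_v^2p=\delta(v-V_R)N(t),\qquad v\leq V_F,\\
&p(V_F,t)=0,\qquad N(t)=-a(N(t))\,\p_vp(V_F,t),\qquad p(v,0)=p^0(v),
\end{aligned}\right.
\end{equation}
where $p^0$ is a probability density. For an excitatory network the usual coefficients are
\begin{equation}\label{as:affine}
h(v,N)=-v+bN,\qquad a(N)=a_0+a_1N,\qquad b>0,\quad a_0>0,\quad a_1\geq0 .
\end{equation}
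Our blow-up results only use the inequalities
\begin{equation}\label{as:gen}
h(v,N)\geq -v+bN,\qquad a(N)\geq a_0+a_1N\qquad (v\leq V_F,\ N\geq0),
\end{equation}
with $b,a_0,a_1$ as above. Steady states always refer to \eqref{as:affine}. We write $L=V_F-V_R$, and we say that $p^0$ \emph{blows up} if it is not the initial value of any global weak solution.

C\'aceres, Carrillo and Perthame \cite[Theorem 2.2 and its proof]{CCP} showed, under \eqref{as:gen} with $a_1=0$, that $p^0$ blows up if
\begin{equation}\label{eq:CCP}
\intv e^{\mu v}p^0(v)\,dv\geq\frac{e^{\mu V_F}-e^{\mu V_R}}{b\mu}
\qquad\text{for some }\mu>\max\Big(\frac{V_F}{a_0},\frac1b\Big).
\end{equation}
They also found parameters with at least two steady states. In their simulations, data very close to the upper steady state can have a diverging firing rate. Condition \eqref{eq:CCP} does not apply to small relative perturbations of that state, see Remark \ref{rem:CCP}.

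Later work is surveyed in \cite{CR}. For constant noise, classical solutions exist as long as $N$ stays bounded \cite{CGGS}, and they are global when $b$ is small in terms of the data \cite{DIRT,RS}. The exponential moment argument was extended in \cite{CPSS} to inhibitory networks with $a_1>0$. Roux and Salort \cite{RS} proved that all fast-decaying solutions blow up if $V_F\leq0$ and $b\geq L$, or if $V_F>0$ and $b$ is large enough. For constant noise, C\'aceres, Ca\~nizo and Ramos-Lora \cite{CCR} gave a slope condition under which a steady state is linearly unstable. They list the instability of the upper state, and the blow-up of all solutions in the absence of steady states, among the expected behaviours. For constant noise, $b<L$ and $b\leq V_F$, the preprint \cite{RFI} proves global existence when $b\int_v^{V_F}p^0\leq V_F-v$ on $(V_R,V_F)$. It also shows that some data blow up if the right-hand side is multiplied by a constant larger than one. Related criteria for models without leak or reset are in \cite{BGTZ,FPHO,HLS}.

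Here we ask how large a moment of $p^0$ can be if the solution is global. Section \ref{sec:weak} extends \eqref{eq:CCP} to truncated exponentials, for all $b>0$. In the parameter range of \cite{RFI}, the level obtained for suitable truncations is optimal. Section \ref{sec:stst} studies the steady states and defines the supremum $b^*\geq L$ of the connectivities for which they exist. Section \ref{sec:main} contains the main result, Theorem \ref{th:main}. For $L<b\leq b^*$ it provides an explicit weight $\psi$ such that
\[
\intv\psi\,p^0\,dv\geq\intv\psi\,p_+\,dv,\quad p^0\neq p_+
\qquad\Longrightarrow\qquad p^0\text{ blows up},
\]
where $p_+$ is the steady state with the largest firing rate. For the model \eqref{as:affine} this level cannot be lowered, since $p_+$ is a global solution. No closeness to $p_+$ or ordering with respect to it is assumed, and $a_1\geq0$ is arbitrary. A limit case of the same estimate shows that every $p^0$ blows up when $b>b^*$.

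The proof uses all the exponential multipliers of \cite{CCP} at once, with exponents growing like $e^t$. This is the Laplace transform version of the change of variables in \cite{CGGS}. Superposing exponentials with a power weight is a classical device in first passage problems \cite{Shepp}, and testing against an eigenfunction to prove blow-up goes back to Kaplan \cite{Kaplan}. In Kaplan's method the nonlinear term has a sign by convexity. Here the sign comes from two new facts: a kernel attached to $p_+$ changes sign only once (Lemma \ref{lm:sign}), and a time integral of the firing rate is monotone in the exponent (Lemma \ref{lm:mono}).

\section{Weak solutions and blow-up by truncated moments}\label{sec:weak}

We use the weak formulation of \cite{CCP}, and we need it only for bounded test functions.

\begin{definition}\label{def:weak}
Let $0<T\leq\infty$. Consider nonnegative functions $p\in L^\infty\big(0,T;L^1(-\infty,V_F)\big)$ and $N$ such that $N$, $a(N)$ and $\intv(1+|v|)^{-1}|h(v,N)|\,p\,dv$ belong to $L^1_{\rm loc}([0,T))$. They form a weak solution of \eqref{eq:nif} on $[0,T)$ if
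\begin{equation}\label{eq:weak}
\intv\phi\,\big[p(v,\tau)-p^0(v)\big]dv=\int_0^\tau\!\Big(\intv\big[h(v,N)\phi'+a(N)\phi''\big]p\,dv-N\,[\phi(V_F)-\phi(V_R)]\Big)dt
\end{equation}
for all $\tau<T$ and all $\phi\in C^\infty((-\infty,V_F])$ with
$\|\phi\|:=\sup\big(|\phi|+(1+|v|)|\phi'|+|\phi''|\big)<\infty$. The solution is global if $T=\infty$.
\end{definition}

The choice $\phi=1$ shows that $p(\cdot,t)$ has mass one. We shall also use moving test functions $\phi_{\theta(t)}$, where $\theta\mapsto\phi_\theta$ is $C^1$ for the norm $\|\cdot\|$ and $\theta(t)$ is absolutely continuous. For these, \eqref{eq:weak} holds with the additional term $\dot\theta\int\p_\theta\phi_\theta\,p\,dv$ under the time integral. To see this, freeze $\theta$ on each interval of a partition of $[0,\tau]$, add the identities and let the mesh tend to zero.

For $s\geq0$ we set
\begin{equation}\label{eq:Kg}
K(s)=bs+\frac{a_1s^2}{2},\qquad
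g(s)=\frac{e^{sV_F}-e^{sV_R}}{s\,K'(s)}\,e^{-a_0s^2/2},\qquad g(0)=\frac Lb ,
\end{equation}
and
\begin{equation}\label{eq:m}
m(t,s)=e^{-a_0s^2/2}\intv e^{sv}p(v,t)\,dv,\qquad\text{so that}\qquad 0<m(t,s)\leq e^{sV_F-a_0s^2/2}.
\end{equation}
The symbol $\D=\p_t+s\p_s$ denotes the time derivative along the curves $s=\mu e^t$, $\mu>0$.

\begin{lemma}\label{lm:char}
Assume \eqref{as:gen}. For any weak solution, $m$ is absolutely continuous along each of these curves, and
\begin{equation}\label{eq:char}
\D m\geq N(t)\,sK'(s)\,\big(m-g(s)\big).
\end{equation}
If the solution is global, then $\int_0^\infty N\,dt=\infty$.
\end{lemma}

\begin{proof}
For $\phi=e^{sv-a_0s^2/2}$ with $s=\mu e^t$, assumption \eqref{as:gen} gives
\[
\p_t\phi+h\,\p_v\phi+a\,\p_v^2\phi\geq N(bs+a_1s^2)\phi=NsK'\phi .
\]
Since $\phi(V_F)-\phi(V_R)=sK'g$, we obtain \eqref{eq:char}. In particular $\D m\geq-CN$ with $C=\sup_s sK'g<\infty$. For a global solution, $m$ tends to zero along each curve by \eqref{eq:m}. Hence $m(t_0,s)\leq C\int_{t_0}^\infty N\,dt$ for all $t_0\geq 0$ and $s>0$. Letting $s\to0$ gives $\int_{t_0}^\infty N\,dt\geq1/C$ for every $t_0$, so the integral diverges.
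\end{proof}

\begin{theorem}[Truncated moments]\label{th:trunc}
Assume \eqref{as:gen}. Let $\mu>0$ satisfy $\mu\geq V_F/a_0$, let $-\infty\leq w<V_F$, and put $\varphi(v)=(e^{\mu v}-e^{\mu w})_+$.
\begin{itemize}
\item[i)] The density $p^0$ blows up if
\begin{equation}\label{eq:trunc}
\intv\varphi\,p^0\,dv>\frac1b\int_{V_R}^{V_F}\varphi\,dv .
\end{equation}
\item[ii)] Assume \eqref{as:affine} with $a_1=0$, $b<L$ and $b\leq V_F$, and let $w\geq V_F-b$. Then the right-hand side of \eqref{eq:trunc} is the supremum of $\int\varphi\,p^0\,dv$ over the data that have a global weak solution.
\end{itemize}
\end{theorem}

For $w=-\infty$ the level is that of \eqref{eq:CCP}. Comparing a density with the constant $1/b$ through convex weights is familiar from the supercooled Stefan problem \cite{BGTZ,FPHO}.

\begin{proof}
{\bf Proof of i).} As distributions on $\mathbb R$, we have $\varphi''\geq\mu\varphi'\geq0$. A mollification $\phi$ of $\varphi$ keeps these inequalities, and it still satisfies \eqref{eq:trunc} if the scale is small. Given a global solution, let $Q(t)=b\int_0^tN$ and
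\[
J(t)=\intv\phi(v-Q(t))\,p(v,t)\,dv-\frac1b\int_{V_R}^{V_F}\phi(v-Q(t))\,dv .
\]
The derivative of the second term cancels the reset term in \eqref{eq:weak}. With $\phi'$ and $\phi''$ evaluated at $v-Q(t)$, this leaves
\[
J'(t)=\intv\big[(h-bN)\phi'+a\phi''\big]p\,dv\geq\intv(a_0\mu-v)\,\phi'\,p\,dv\geq0 .
\]
Thus $0<J(0)\leq J(t)\leq\phi(V_F-Q(t))$. The last quantity tends to zero by Lemma \ref{lm:char}, a contradiction.

\smallskip\noindent{\bf Proof of ii).} After an affine change of the voltage, \cite[Theorem 2]{RFI} gives the following for these parameters. If $p^0\in C_c^\infty(-\infty,V_F)$ is a probability density and $b\int_v^{V_F}p^0\leq V_F-v$ for $V_R<v<V_F$, then there is a global classical solution. Integration by parts shows that it is a weak solution. The result applies to the mollification at scale $\eta/2$ of $b^{-1}\mathbf 1_{[V_F-b-\eta,\,V_F-\eta]}$. As $\eta\to0$, the moment of this density tends to $b^{-1}\int_{V_F-b}^{V_F}\varphi$, which is the right-hand side of \eqref{eq:trunc}.
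\end{proof}

Nothing else in this paper depends on \cite{RFI}.

\section{Steady states}\label{sec:stst}

\subsection{Profiles and critical connectivity}

For $n>0$, write $\sigma_n=a_0+a_1n$ and
\begin{equation}\label{eq:pn}
p_n(v)=\frac n{\sigma_n}\,e^{-\frac{(v-bn)^2}{2\sigma_n}}\int_{\max(v,V_R)}^{V_F}e^{\frac{(u-bn)^2}{2\sigma_n}}du,\qquad F(n)=\intv p_n\,dv .
\end{equation}
The profile $p_n$ solves the stationary form of \eqref{eq:nif}--\eqref{as:affine} with $N=n$. The steady states are the profiles with $F(n)=1$, see \cite[Section 3.1]{CCP}.

Let $m_n(s)=e^{-a_0s^2/2}\int e^{sv}p_n\,dv$. Testing the stationary equation with $e^{sv}$ gives
\begin{equation}\label{eq:mn}
m_n'=nK'(m_n-g).
\end{equation}
Since $m_n$ and $g$ vanish at infinity, it follows that
\begin{equation}\label{eq:G}
(m_n-g)\,e^{-nK}=G_n,\qquad\text{where}\qquad G_n(s):=\int_s^\infty g'(r)\,e^{-nK(r)}dr .
\end{equation}
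The integrations by parts and differentiations under the integral sign below are justified by the bound
\begin{equation}\label{eq:Gbound}
e^{nK(s)}|G_n(s)|\leq\int_s^\infty|g'|\,dr\leq Ce^{-a_0s^2/4},
\end{equation}
where $C$ does not depend on $n$. At $s=0$, \eqref{eq:G} becomes
\begin{equation}\label{eq:F}
F(n)=\frac Lb+\int_0^\infty g'e^{-nK}ds=\int_0^\infty g\;nK'e^{-nK}ds
=n\int_0^\infty\frac{e^{sV_F}-e^{sV_R}}{s}\,e^{-bns-\sigma_ns^2/2}ds .
\end{equation}
The last expression is the one in \cite{CCP}. The function $F$ is smooth, with $F(0^+)=0$ and $F(\infty)=L/b$.

\begin{lemma}\label{lm:bstar}
There is a number $b^*=b^*(a_0,a_1,V_R,V_F)\in[L,\infty)$ such that $\sup F>1$ for $0<b<b^*$, $\sup F=1$ for $b=b^*$, and $\sup F<1$ for $b>b^*$. Steady states exist for $0<b<b^*$, and for $b=b^*$ if $b^*>L$. There are none for $b>b^*$. Finally, $b^*>L$ whenever $V_F^2-V_R^2>2a_1$.
\end{lemma}

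\begin{proof}
Write $F_b$ for $F$, and let $S(b)=\sup F_b$. For $b<b'$, the last formula in \eqref{eq:F} gives
\[
\frac b{b'}\,F_b\Big(\frac{nb'}{b}\Big)\leq F_{b'}(n)<F_b(n).
\]
Hence $\frac b{b'}S(b)\leq S(b')\leq S(b)$, and $S$ is continuous. It is strictly decreasing, because $S(b')$ is either attained or equal to $L/b'$. Moreover $L/b\leq S(b)\leq\sup g\leq C/b$. So $S(b^*)=1$ for a unique $b^*$, and $b^*\geq L$. A supremum larger than $L/b$ is attained, and the statements on steady states follow.

As $n\to\infty$, we have $n(F(n)-L/b)\to g'(0)/b$, and
\begin{equation}\label{eq:g0}
\frac{g'(0)}{g(0)}=\frac{V_F+V_R}2-\frac{a_1}b .
\end{equation}
Thus $S(L)>1$ if $V_F^2-V_R^2>2a_1$.
\end{proof}

\subsection{The exponent of a profile}

We call $n>0$ \emph{admissible} if $F(n)>L/b$ and $F'(n)\leq0$.

\begin{lemma}\label{lm:sign}
Let $n$ be admissible.
\begin{itemize}
\item[i)] There is $s_n>0$ such that $G_n>0$ on $[0,s_n)$ and $G_n<0$ on $(s_n,\infty)$.
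\item[ii)] There is exactly one $\lambda=\lambda_n\geq0$ such that
\begin{equation}\label{eq:lambda}
\Delta(n,\lambda):=\int_0^\infty s^\lambda K'(s)\,G_n(s)\,ds=0 .
\end{equation}
It vanishes if and only if $F'(n)=0$.
\item[iii)] If $F'(n)=0$, then $F(k)<F(n)$ for all $k>0$, $k\neq n$. In this case every $k>n$ close to $n$ is admissible with $\lambda_k>0$, and $\lambda_k\to0$ as $k\downarrow n$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of i).} Put $z=Ls/2$. Up to a quadratic polynomial in $s$, $\log g$ equals $\log(\sinh z/z)-\log(b+a_1s)$. Therefore
\[
(\log g)'''=\frac{L^3}{4}\Big(\frac{\cosh z}{\sinh^3z}-\frac1{z^3}\Big)-\frac{2a_1^3}{(b+a_1s)^3}<0\qquad(s>0).
\]
We have used Lazarevi\'c's inequality $\sinh^3z>z^3\cosh z$. It follows by comparing Taylor coefficients, because $4\sinh^3z=\sinh3z-3\sinh z$ and $3^j-3\geq4j(j-1)(j-2)$ for odd $j\geq3$, strictly for $j\geq7$.

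So $g'/g$ is strictly concave, and it tends to $-\infty$. It is positive somewhere, since $G_n(0)=F(n)-L/b>0$. Hence there are $0\leq r_1<r_2<\infty$ such that
\begin{equation}\label{eq:pattern}
g'<0\ \text{ on }(0,r_1),\qquad g'>0\ \text{ on }(r_1,r_2),\qquad g'<0\ \text{ on }(r_2,\infty).
\end{equation}
Thus $G_n$ starts from a positive value and increases up to $r_1$. It then decreases strictly up to $r_2$, and increases strictly to zero afterwards. This proves i).

\smallskip\noindent{\bf Proof of ii).} An integration by parts gives $\Delta(n,0)=\int_0^\infty Kg'e^{-nK}ds=-F'(n)\geq0$. By i), the function
\[
\lambda\mapsto s_n^{-\lambda}\Delta(n,\lambda)=\int_0^\infty(s/s_n)^\lambda K'G_n\,ds
\]
is strictly decreasing and tends to $-\infty$. It is continuous, and ii) follows.

\smallskip\noindent{\bf Proof of iii).} Let $f(s)=(k-n)e^{-(k-n)K(s)}$, which is strictly decreasing for $k\neq n$. We integrate by parts, then use $\Delta(n,0)=0$ and i):
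\[
F(k)-F(n)=\int_0^\infty g'e^{-nK}\big(e^{-(k-n)K}-1\big)ds=-\int_0^\infty K'G_n\,\big[f(s)-f(s_n)\big]ds<0 .
\]
The same argument applies to any critical point in $\{F>L/b\}$, so $n$ is the only one. Hence $F>L/b$ and $F'<0$ on a right neighbourhood of $n$. For each $\eta>0$ we have $\Delta(n,\eta)<0$. By continuity $\Delta(k,\eta)<0$ for $k$ close to $n$, and then $\lambda_k<\eta$.
\end{proof}

\section{The optimal threshold}\label{sec:main}

Let $L<b\leq b^*$. Since $F(\infty)<1$, the equation $F(n)=1$ has a largest root $N_+$, and this root is admissible. We write $p_+=p_{N_+}$ and $\lambda_+=\lambda_{N_+}$. By Lemmas \ref{lm:bstar} and \ref{lm:sign}, $\lambda_+>0$ if $b<b^*$ and $\lambda_+=0$ if $b=b^*$. Define
\begin{equation}\label{eq:psi}
\psi(v)=\int_0^\infty\big(e^{sv}-e^{sV_F}\big)\,s^{\lambda_+-1}\,e^{-bN_+s-(a_0+a_1N_+)s^2/2}\,ds .
\end{equation}
This weight is increasing and convex, with $\psi(V_F)=0$, so $\int\psi\,p^0\,dv$ is defined in $[-\infty,0]$. It is bounded if $\lambda_+>0$ and has logarithmic growth at $-\infty$ if $\lambda_+=0$. By \eqref{eq:G}, the equation \eqref{eq:lambda} for $\lambda_+$ can also be written as
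\[
\intv(b\psi'+a_1\psi'')\,p_+\,dv=\psi(V_F)-\psi(V_R).
\]
In words, at the state $p_+$ an additional spike raises the moment through the coupling exactly as much as it lowers it through the reset. For $\lambda>0$ we set
\[
C_\lambda=\int_0^\infty s^{\lambda-1}e^{sV_F-a_0s^2/2}\,ds .
\]

\begin{theorem}[Optimal blow-up criterion]\label{th:main}
Assume \eqref{as:gen} and $L<b\leq b^*$. Let $p^0$ be a probability density with
\[
\varepsilon:=\intv\psi\,p^0\,dv-\intv\psi\,p_+\,dv\geq0 .
\]
\begin{itemize}
\item[i)] If $p^0\neq p_+$, then \eqref{eq:nif} has no global weak solution.
\item[ii)] If $b<b^*$ and $\varepsilon>0$, then a weak solution on $[0,T)$ can exist only for
\[
T\leq\frac1{\lambda_+}\log\frac{C_{\lambda_+}}{\varepsilon}.
\]
\end{itemize}
In particular, under \eqref{as:affine}, $p_+$ is the unique maximizer of $\int\psi\,p^0\,dv$ among the data that have a global weak solution.
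\end{theorem}

Beyond $b^*$, no condition on the data is needed.

\begin{theorem}\label{th:all}
Assume \eqref{as:gen} and $b>b^*(a_0,a_1,V_R,V_F)$. Then every probability density $p^0$ blows up.
\end{theorem}

\subsection{The main estimate}

Both theorems rest on the next lemma, which involves only a function of time. Its proof constructs a storage function in the sense of \cite{Willems}.

\begin{lemma}[Monotonicity in the exponent]\label{lm:mono}
Let $\xi\in L^1(0,\tau)$, of any sign, and let $\lambda\geq0$. Define
\begin{equation}\label{eq:Z}
\dot x=\xi-x,\qquad\dot y=\xi-2y,\qquad x(0)=y(0)=0,\qquad Z(t,s)=bs\,x(t)+a_1s^2y(t).
\end{equation}
Then $q(s)=\int_0^\tau e^{-\lambda t}\xi(t)\,e^{-Z(t,s)}dt$ satisfies, for $s>0$,
\begin{equation}\label{eq:mono}
-q'(s)\geq\frac1{K'(s)}\int_0^\tau e^{-\lambda t}\,(\p_sZ)^2e^{-Z}dt\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $s>0$ and put $\alpha=bs>0$ and $\beta=a_1s^2\geq0$. Then $Z=\alpha x+\beta y$ and $\alpha+\beta=sK'$. Introduce
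\[
X=s\,\p_sZ=\alpha x+2\beta y,\qquad Y=(2\alpha+\beta)(x-y).
\]
We have $Z-Y=(\alpha+\beta)(2y-x)$, and therefore
\begin{equation}\label{eq:alg}
\dot Z=(\alpha+\beta)\xi-X,\qquad\dot Y=\frac{2\alpha+\beta}{\alpha+\beta}\,(Z-Y),\qquad X=\kappa_1Z+\kappa_2(Z-Y),
\end{equation}
with the nonnegative constants
\[
\kappa_1=\frac{2(\alpha+\beta)}{2\alpha+\beta},\qquad\kappa_2=\frac{\alpha\beta}{(\alpha+\beta)(2\alpha+\beta)} .
\]
The function $B(Z,Y)=e^{-Y}-(1+Z-Y)e^{-Z}$ is nonnegative, by convexity of the exponential. Its derivatives are $\p_ZB=(Z-Y)e^{-Z}$ and $\p_YB=e^{-Z}-e^{-Y}$. Let
\[
H(t)=\kappa_1B(Z,0)+\kappa_2B(Z,Y)\geq0,\qquad H(0)=0 .
\]
By \eqref{eq:alg}, $\dot Y$ has the sign of $Z-Y$, and so
\[
\dot H=Xe^{-Z}\dot Z+\kappa_2\big(e^{-Z}-e^{-Y}\big)\dot Y\leq(\alpha+\beta)\,\xi Xe^{-Z}-X^2e^{-Z}.
\]
On the other hand $\int_0^\tau e^{-\lambda t}\dot H\,dt=e^{-\lambda\tau}H(\tau)+\lambda\int_0^\tau e^{-\lambda t}H\,dt\geq0$. Consequently
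\[
-s^2K'(s)\,q'(s)=(\alpha+\beta)\int_0^\tau e^{-\lambda t}\xi Xe^{-Z}dt\geq\int_0^\tau e^{-\lambda t}X^2e^{-Z}dt ,
\]
which is \eqref{eq:mono}.
\end{proof}

Now let $(p,N)$ be a weak solution on $[0,T)$ and let $n$ be admissible. Denote by $Z_n$ the function \eqref{eq:Z} built from $\xi=N-n$. For $\tau<T$, set
\[
\Gamma_n(s)=\int_0^sr^{\lambda_n}K'(r)G_n(r)\,dr,\qquad
\Rn_n(\tau)=\int_0^\infty\frac{\Gamma_n(s)}{K'(s)}\int_0^\tau e^{-\lambda_nt}(\p_sZ_n)^2e^{-Z_n}\,dt\,ds .
\]
Lemma \ref{lm:sign} i) and ii) show that $\Gamma_n>0$ on $(0,\infty)$, so that $\Rn_n\geq0$.

\begin{proposition}\label{pr:main}
Assume \eqref{as:gen}, and let $n$ be admissible with $\lambda_n>0$. Put
\[
E_n=\int_0^\infty\big(m(0,s)-m_n(s)\big)\,e^{-nK(s)}s^{\lambda_n-1}ds .
\]
Then every weak solution on $[0,T)$ satisfies
\begin{equation}\label{eq:est}
E_n+\Rn_n(\tau)\leq C_{\lambda_n}e^{-\lambda_n\tau}\qquad(0\leq\tau<T).
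\end{equation}
If it is global, then $E_n+\Rn_n(\tau)\leq0$ for all $\tau\geq 0$.
\end{proposition}

\begin{proof}
Write $\lambda=\lambda_n$, $Z=Z_n$ and $W=(m-m_n)e^{-nK-Z}$. Since $\xi\geq-n$, we have $x\geq-n$ and $y\geq-n/2$, and hence
\begin{equation}\label{eq:Zlow}
nK+Z\geq0 .
\end{equation}
From \eqref{eq:Z} we get $\D(nK+Z)=NsK'$. From \eqref{eq:char}, \eqref{eq:mn} and \eqref{eq:G} we get
\[
\D(m-m_n)\geq NsK'(m-m_n)+\xi\,sK'e^{nK}G_n .
\]
Together these give
\begin{equation}\label{eq:W}
\D W\geq\xi(t)\,sK'(s)\,G_n(s)\,e^{-Z(t,s)} .
\end{equation}
We integrate \eqref{eq:W} along $s=\mu e^t$ for $0\leq t\leq\tau$, and then against $\mu^{\lambda-1}d\mu$ on $(0,\infty)$. All the integrals converge absolutely by \eqref{eq:m}, \eqref{eq:Gbound} and \eqref{eq:Zlow}. Changing the variable from $\mu$ to $s$ at each time, we find
\begin{equation}\label{eq:int}
e^{-\lambda\tau}\int_0^\infty W(\tau,s)\,s^{\lambda-1}ds-E_n\geq\int_0^\infty s^\lambda K'(s)G_n(s)\,q(s)\,ds ,
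\end{equation}
with $q$ as in Lemma \ref{lm:mono}. The integral on the left is at most $C_\lambda$, by \eqref{eq:m} and \eqref{eq:Zlow}.

On the right, \eqref{eq:lambda} allows us to replace $q(s)$ by $q(s)-q(s_n)$. Since $q$ is nonincreasing, the new integrand is nonnegative. Tonelli's theorem on each side of $s_n$, followed by \eqref{eq:mono}, yields
\[
\int_0^\infty s^\lambda K'G_n\,\big[q(s)-q(s_n)\big]ds=\int_0^\infty\Gamma_n(s)\,\big(-q'(s)\big)\,ds\geq\Rn_n(\tau).
\]
This proves \eqref{eq:est}. The last assertion follows because $\Rn_n$ is nondecreasing in $\tau$.
\end{proof}

\subsection{Proofs of the theorems}

For admissible $n$, put
\[
\rho_n(s)=s^{\lambda_n-1}e^{-nK(s)-a_0s^2/2},\qquad\psi_n(v)=\int_0^\infty(e^{sv}-e^{sV_F})\rho_n\,ds,\qquad c_n=\int_0^\infty e^{sV_F}\rho_n\,ds .
\]
If $\lambda_n>0$, then $c_n$ is finite, $-c_n\leq\psi_n\leq0$, and Fubini's theorem gives
\begin{equation}\label{eq:En}
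E_n=\intv\psi_n\,(p^0-p_n)\,dv+c_n\big(1-F(n)\big).
\end{equation}
Suppose next that $n_*$ is admissible with $F'(n_*)=0$, and let $n\downarrow n_*$. Then $0<\lambda_n\to0$ by Lemma \ref{lm:sign} iii), so $c_n\to\infty$ and $\psi_n\to\psi_{n_*}$ pointwise. We apply $\frac u{1+u}\leq1-e^{-u}\leq\frac{2u}{1+u}$ with $u=s(V_F-v)$ and split the integral at $s=1$. This gives constants $c,C>0$ such that, for $n$ close to $n_*$,
\begin{equation}\label{eq:log}
|\psi_n(v)|\leq C\log(2+V_F-v),\qquad|\psi_{n_*}(v)|\geq c\log(1+V_F-v).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
Note that $\psi=\psi_{N_+}$. If $b<b^*$, then $E_{N_+}=\varepsilon$ by \eqref{eq:En}, and ii) follows from \eqref{eq:est}.

To prove i), let $(p,N)$ be a global solution. We claim that
\begin{equation}\label{eq:claim}
\varepsilon+\Rn_{N_+}(\tau)\leq0\qquad\text{for all }\tau\geq0 .
\end{equation}
For $b<b^*$ this is Proposition \ref{pr:main}. For $b=b^*$ we let $n\downarrow n_*=N_+$. Since $F(n)\leq1$, Proposition \ref{pr:main} and \eqref{eq:En} give
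\[
\intv\psi_n\,(p^0-p_n)\,dv+\Rn_n(\tau)\leq0 .
\]
The hypothesis $\varepsilon\geq0$ and \eqref{eq:log} imply that $\log(2+V_F-v)\,p^0$ is integrable. The profiles $p_n$ converge pointwise to $p_+$ under a common Gaussian bound. By dominated convergence, the first term tends to $\varepsilon$. The integrand of $\Rn_n(\tau)$ is nonnegative and converges pointwise to that of $\Rn_{N_+}(\tau)$. Fatou's lemma now gives \eqref{eq:claim}.

Since $\varepsilon\geq0$, \eqref{eq:claim} forces $\varepsilon=0$ and $\Rn_{N_+}\equiv0$. Thus $bx(t)+2a_1s\,y(t)=0$ for all $t$ and $s$, where $x,y$ are built from $\xi=N-N_+$. It follows that $x\equiv0$, and so $N=N_+$ almost everywhere.

Inequality \eqref{eq:W} does not involve $\lambda$, and for $n=N_+$ it now reads $\D W\geq0$. Along each curve $s=\mu e^t$, $W$ tends to zero. Hence $W(0,\cdot)\leq0$, that is, $m(0,\cdot)\leq m_{N_+}$. Applying Tonelli's theorem to each of the two finite moments in $\varepsilon$, we also have
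\[
0=\varepsilon=\int_0^\infty\big(m(0,s)-m_{N_+}(s)\big)e^{-N_+K(s)}s^{\lambda_+-1}ds .
\]
Therefore $m(0,\cdot)=m_{N_+}$, and $p^0=p_+$ by uniqueness of the Laplace transform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
Here $L/b\leq\sup F<1$. We first reduce to the case $\sup F>L/b$. Translating the voltage by $\theta\geq0$ turns a weak solution into a weak solution with potentials $V_R+\theta$, $V_F+\theta$ and drift $h(v-\theta,N)$. This drift still satisfies \eqref{as:gen}. The translation keeps $L$ fixed and replaces $g$ by $e^{\theta s}g$. In \eqref{eq:F}, $F(n)$ is the average of $g$ against the probability density $nK'e^{-nK}$. So $\sup F$ depends continuously on $\theta$, and it tends to infinity with $\theta$. We may thus assume that $L/b<\sup F<1$.

The supremum is then attained at an admissible $n_*$ with $F'(n_*)=0$. Let $n\downarrow n_*$. By \eqref{eq:En} and $\psi_n\leq0$,
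\[
\frac{E_n}{c_n}\geq\intv\frac{\psi_n}{c_n}\,p^0\,dv+1-\sup F .
\]
The functions $\psi_n/c_n$ take values in $[-1,0]$ and tend to zero pointwise. Hence $E_n>0$ for $n$ close to $n_*$, and Proposition \ref{pr:main} excludes a global solution.
\end{proof}

\subsection{Instability by blow-up}

\begin{corollary}\label{co:inst}
Assume \eqref{as:gen} and $L<b\leq b^*$.
\begin{itemize}
\item[i)] If $\chi\neq0$ and both $p_++\chi$ and $p_+-\chi$ are probability densities, then at least one of them blows up.
\item[ii)] If $p^0\neq p_+$ and $\int_v^{V_F}p^0\geq\int_v^{V_F}p_+$ for all $v$, then $p^0$ blows up.
\item[iii)] If $b(V_F+V_R)\geq2a_1$, then the normalized profile $p_n/F(n)$ blows up for every $n>N_+$.
\end{itemize}
\end{corollary}

\begin{proof}
In i) we have $|\chi|\leq p_+$, so $\int\psi\chi\,dv$ is finite and one of the two signs gives $\varepsilon\geq0$. In ii), $\varepsilon\geq0$ because $\psi$ is increasing.

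In iii), $g'(0)\geq0$ by \eqref{eq:g0}, and the concavity of $g'/g$ gives $r_1=0$ in \eqref{eq:pattern}. Then
\[
e^{nK(r_2)}\Big(F(n)-\frac Lb\Big)=\int_0^\infty g'(s)\,e^{n(K(r_2)-K(s))}ds
\]
increases with $n$. Hence $L/b<F(n)<1=F(N_+)$ for all $n>N_+$. By Lemma \ref{lm:sign} iii), $F'$ does not vanish on $(N_+,\infty)$, so it is negative there. Proposition \ref{pr:main} thus applies to each $n>N_+$, and $E_n>0$ because $p_n/F(n)>p_n$.
\end{proof}

The profiles \eqref{eq:pn} are those used in \cite[Section 5]{CCP} to test the stability of the upper state numerically.

\begin{remark}\label{rem:CCP}
There is $\eta>0$ such that no density $p^0\leq(1+\eta)p_+$ satisfies \eqref{eq:CCP}. Indeed, for $\mu\geq\max(V_F/a_0,1/b)$ the stationary equation gives
\[
N_+\Big(e^{\mu V_F}-e^{\mu V_R}-b\mu\intv e^{\mu v}p_+\,dv\Big)=\mu\intv(\sigma_{N_+}\mu-v)\,e^{\mu v}p_+\,dv>0 .
\]
So for $p^0=p_+$ the ratio of the two sides of \eqref{eq:CCP} is a continuous function of $\mu$ that stays below one. It tends to $b\,p_+(V_F)=0$ as $\mu\to\infty$, and its supremum is therefore less than one. By contrast, Corollary \ref{co:inst} i) applies to perturbations of any size.
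\end{remark}

\section{Conclusion}\label{sec:conc}

For $L<b\leq b^*$ and noise $a_0+a_1N$, the requirement in \cite{CCP} that a moment be large enough can be replaced by an exact one. The critical value of the $\psi$-moment is its value at the upper steady state, and that state is the only datum at this level with a global solution. For $b>b^*$ all data blow up.

When the noise is constant and $0\leq V_R<V_F$, we have $L\leq V_F$ and $b^*>L$. Theorems \ref{th:trunc}, \ref{th:main} and \ref{th:all} then give an optimal level, or unconditional blow-up, for every $b>0$ other than $b=L$. The optimality for $b<L$ relies on \cite{RFI}.

Optimality here concerns the level of a given moment. We do not claim that all data below that level have global solutions. For $b=L$, and for $b<L$ when $a_1>0$ or $b>V_F$, we have only the sufficient condition \eqref{eq:trunc}. We have also not proved a lower bound on the lifespan that matches Theorem \ref{th:main} ii).

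\end{document}
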